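# Exponentially Small Jumps and the Value of Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hancart (2025) shows that commitment has no value against an agent with finitely many pure strategies if the principal's payoff is concave and his value function is continuous. I ask what survives when the value function has jumps of size at most $\delta$ and the principal pays a fine $\epsilon\in(0,1]$ for reneging. With $k$ pure strategies and payoffs in $[0,1]$, he loses at most $\delta(2/\epsilon)^{k-1}$ relative to full commitment. The exponential dependence on $k$ is unavoidable. For an absolute constant $c>0$, all large $k$ and all small $\epsilon$, I construct $4\times k$ games in which he loses at least $c\min\{1,\delta\epsilon^{-ck}\}$. In $3\times k$ games the loss is at most $3(k+1)\delta/\epsilon$.

## 1 Introduction

Results showing that commitment has no value justify using optimal mechanisms where commitment is implausible. They rest on exact conditions, such as an indifference of the principal or the continuity of his value function. One would hope that when these conditions almost hold, a little enforcement delivers almost the commitment payoff. This note measures how far that is true.

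The results are easiest to describe with the notation in hand. A principal picks a mechanism $\alpha\in A$ and an agent picks a strategy $\sigma$ from her set of best replies $BR(\alpha)$. The principal receives $v(\alpha,\sigma)\in[0,1]$, which is concave in $\alpha$. His value function and commitment payoff are
$$V(\alpha)=\max_{\sigma\in BR(\alpha)}v(\alpha,\sigma),\qquad V^*=\max_\alpha V(\alpha).$$
Say that $V$ has *jumps of at most $\delta$* if $\liminf_{\alpha'\to\alpha}V(\alpha')\ge V(\alpha)-\delta$ at every $\alpha$.

Now suppose that the principal can secretly depart from the mechanism he announced, at a cost $\epsilon$. Call $(\alpha,\sigma)$ an *$\epsilon$-equilibrium* if
$$\sigma\in BR(\alpha)\quad\text{and}\quad v(\beta,\sigma)\le v(\alpha,\sigma)+\epsilon\ \text{ for all }\beta\in A.$$
This is the notion of Radner (1980), with slack for the principal only. Let $W(\epsilon)$ be his highest $\epsilon$-equilibrium payoff. Then $V^*-W(\epsilon)$ is what full commitment adds to the fine.

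For an agent with finitely many pure strategies, Ben-Porath, Dekel and Lipman (2026) show that $W(0)=V^*$ if the game is *aligned*, meaning that the principal is indifferent among the agent's best replies. Lipnowski (2020) obtains the same conclusion from continuity in finite sender-receiver games. Hancart (2025) covers both results by showing that continuity of $V$ at an optimal mechanism suffices. These results give no bound when there is a small jump at the optimum. Work on generic games (Kamenica and Lin, 2024; Bulinski, White and Nguyen, 2026) asks when commitment is valuable or an optimal commitment is unstable. My question concerns the worst-case size of the loss.

I first show that if the agent has $k$ pure strategies and $0<\epsilon\le1$, then
$$V^*-W(\epsilon)\le\delta\,(2/\epsilon)^{k-1}.$$
So in games of a fixed size, any positive fine replaces commitment in the limit $\delta\to0$.

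The main result is that this bound is tight up to absolute constants, in the exponent and in front. For large $k$ and small $\epsilon$, there are bimatrix games with only four pure mechanisms in which
$$V^*-W(\epsilon)\ge c\min\{1,\delta\,\epsilon^{-ck}\}.$$
In particular, a game can be within $2^{-\Omega(k)}$ of being aligned at every mechanism, and yet commitment keeps a constant value in the presence of a small constant fine. Four is the smallest number of pure mechanisms for which this happens. With three, the loss is $O(k\delta/\epsilon)$.

The construction simulates a fall in the value function using a fall smaller by a factor of order $\epsilon$ and a bounded number of new strategies, and then iterates. Each step replaces rest points of the principal's incentives by cycles. That idea is familiar from the plugs of Wilson (1966) and the round handles of Asimov (1975), although I use no result from those papers.

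## 2 Results

I work with the principal-agent problems of Hancart (2025). The set $A$ is a compact convex subset of a Euclidean space, and the agent's strategy set is $\Sigma=\Delta(S)^n$ with $S$ finite. Her payoff $u$ and the principal's payoff $v$ are continuous, and linear in $\sigma$. In addition, $v$ is concave in $\alpha$ and takes values in $[0,1]$.

Write $m=n(|S|-1)$. This is at most $k-1$, where $k=|S|^n$ is the number of pure strategies.

**Proposition 1.** *If $V$ has jumps of at most $\delta$, then for every $\epsilon\in(0,1]$,*
$$V^*-W(\epsilon)\le\delta\sum_{j=0}^{m-1}(1+1/\epsilon)^j\le\delta\,(2/\epsilon)^m.$$

Like the proofs of Ben-Porath, Dekel and Lipman (2026) and Hancart (2025), the argument finds an equilibrium of a game in which the principal is confined to a small set. Here the set must be moved and enlarged up to $m$ times.

*Proof.* Write $v(\alpha,\sigma)=\sum_{i=1}^n\sum_s\sigma_i(s)v_i(\alpha,s)$ with each $v_i$ continuous. By linearity of $u$, we have $BR(\alpha)=\prod_i\Delta(BR_i(\alpha))$ for some sets $BR_i(\alpha)\subseteq S$. Hence $V=\sum_iV_i$, where $V_i(\alpha)=\max_{s\in BR_i(\alpha)}v_i(\alpha,s)$ is upper semicontinuous.

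Let $R_{is}$ be the closure of $\{\alpha:s\in BR_i(\alpha),\ v_i(\alpha,s)=V_i(\alpha)\}$. For each $i$, these sets cover $A$. Moreover,
$$\alpha\in R_{is}\ \Longrightarrow\ s\in BR_i(\alpha)\ \text{ and }\ V_i(\alpha)-\delta\le v_i(\alpha,s)\le V_i(\alpha).\tag{1}$$
For the lower bound, take a sequence $\alpha_l\to\alpha$ from the set defining $R_{is}$. Then
$$V(\alpha)-\delta\le\liminf_l V(\alpha_l)\le v_i(\alpha,s)+\sum_{i'\ne i}V_{i'}(\alpha).$$

Consider a point $a\in A$, non-empty sets $T_i\subseteq S$ and a number $D>0$ such that

- $a$ belongs to $E=\bigcap_i\bigcup_{s\in T_i}R_{is}$;
- $v(a,\sigma)\ge V^*-D$ for every $\sigma\in\prod_i\Delta(T_i)$.

To start, let $a$ maximise $V$, let each $T_i$ consist of one principal-preferred best reply, and take any $D>0$. Set
$$\rho=\frac{D}{D+\epsilon},\qquad A'=(1-\rho)a+\rho A.$$

*Case 1: $A'\subseteq E$.* On $A'$, the correspondence $\alpha\mapsto\prod_i\Delta(\{s\in T_i:\alpha\in R_{is}\})$ has a closed graph and non-empty convex values. Kakutani's theorem gives a pair $(\alpha,\sigma)$ in its graph such that $\alpha$ maximises $v(\cdot,\sigma)$ on $A'$. Thus $\sigma\in BR(\alpha)$ and
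$$V^*\ge v(\alpha,\sigma)\ge v(a,\sigma)\ge V^*-D.$$
For any $\beta\in A$, concavity gives $v(\alpha,\sigma)\ge(1-\rho)v(a,\sigma)+\rho v(\beta,\sigma)$. Therefore
$$v(\beta,\sigma)-v(\alpha,\sigma)\le\frac{1-\rho}{\rho}D=\epsilon,$$
and so $W(\epsilon)\ge V^*-D$.

*Case 2: $A'\not\subseteq E$.* The connected set $A'$ is covered by the closed sets $E$ and $\bigcup_i\bigcup_{s'\notin T_i}R_{is'}$, and it meets both. So some $a'\in A'\cap E$ lies in a set $R_{is'}$ with $s'\notin T_i$.

For $\sigma\in\prod_i\Delta(T_i)$, concavity and $0\le v\le1$ give $v(a',\sigma)\ge V^*-D-\rho$. By (1), playing $s'$ in coordinate $i$ costs at most $\delta$ relative to an $s\in T_i$ with $a'\in R_{is}$. We may therefore add $s'$ to $T_i$, replace $a$ by $a'$, and replace $D$ by $(1+1/\epsilon)D+\delta\ge D+\rho+\delta$.

Case 2 occurs at most $m$ times. Letting the initial $D$ tend to zero gives the result. ∎

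When $\delta=0$, compactness yields $W(0)=V^*$. This is Hancart's conclusion for an everywhere continuous $V$. When $\delta>0$, the proof gives up a factor of order $1/\epsilon$ at each step. The next section shows that a loss of this kind is real.

## 3 Finite games

In a *$p\times k$ game*, $A$ is the set of lotteries over $p$ pure mechanisms, $n=1$, $|S|=k$, and both payoffs are affine in $\alpha$. Write $v_s=v(\cdot,s)$. Since strategies can be duplicated, smaller games are included.

With three pure mechanisms, Proposition 1 can be much improved. The proof combines a perturbation in the style of Ekeland (1974) with the classical index argument for closed orbits in the plane.

**Proposition 2.** *In a $3\times k$ game in which $V$ has jumps of at most $\delta$, we have $V^*-W(\epsilon)\le3(k+1)\delta/\epsilon$ for every $\epsilon\in(0,1]$.*

*Proof.* Represent $A$ as an equilateral triangle of side one, so that each $v_s$ is 2-Lipschitz, and delete duplicate strategies. The set on which $s$ is a principal-preferred best reply is defined by lexicographic affine inequalities, so it is convex. Let $R_s$ be its closure, and keep only those $R_s$ with non-empty interior. These convex regions cover $A$ and have disjoint interiors. By (1), on $R_s$ the strategy $s$ is a best reply and $V-\delta\le v_s\le V$.

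Let $\alpha^*$ maximise $V$. For $\zeta>0$, put
$$g(\alpha)=\sqrt{\zeta^2+|\alpha-\alpha^*|^2}-\zeta,\qquad w_s=v_s-\epsilon g,\qquad K=\{\alpha\in A:\epsilon g(\alpha)\le(k+1)\delta\}.$$
Each $w_s$ is smooth and strictly concave, and $K$ is convex. If $\alpha\in R_s$ and $w_s(\alpha)\ge V^*-(k+1)\delta$, then $\alpha\in K$.

It suffices to find $\alpha\in K$ and $\sigma$ supported on $\{s:\alpha\in R_s\}$ such that $\alpha$ maximises $\sum_s\sigma(s)w_s$ on $A$. Such a pair is an $\epsilon$-equilibrium because $0\le g\le1$. Also, the segment from $\alpha^*$ to $\alpha$ splits into at most $k$ pieces, each contained in one region. Hence
$$v(\alpha,\sigma)\ge V^*-(k+1)\delta-2|\alpha-\alpha^*|\ge V^*-3(k+1)\delta/\epsilon-2\zeta,$$
and we let $\zeta\to0$.

Suppose there is no such pair. Define the convex cone
$$C(\alpha)=\{d\in\mathbb R^2:\nabla w_s(\alpha)\cdot d>0\text{ for all }s\text{ with }\alpha\in R_s\}.$$
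The graph of $C$ is open in $A\times\mathbb R^2$. By the minimax theorem, for each $\alpha\in K$ there is $\beta\in A$ with $\beta-\alpha\in C(\alpha)$. A partition of unity then gives a continuous field $\xi$ on $K$ with $\xi(\alpha)\in C(\alpha)$. In particular, $\xi$ never vanishes.

Call a directed segment *improving* if its direction belongs to $C(\alpha)$ at each of its points $\alpha$. Let $a_s$ maximise $w_s$ on $R_s$. If $a_s\in K$, openness gives a short improving segment from $a_s$ to an interior point $b_s$ of a region $R_{s'}$ that contains $a_s$. Then
$$w_{s'}(a_{s'})\ge w_{s'}(b_s)\ge w_{s'}(a_s)\ge w_s(a_s)-\delta.$$
Start from a region containing $\alpha^*$, for which $w_s(a_s)\ge V^*-\delta$, and iterate $s\mapsto s'$. An index repeats within $k$ steps, and all the points encountered lie in $K$.

Consider the resulting cycle. The point $a_{s'}$ is not interior to $R_{s'}$, since otherwise $C(a_{s'})$ would be empty. So $a_{s'}\ne b_s$. Replace each $a_{s'}$ by a nearby point of the open segment from $b_s$ to $a_{s'}$. The segment leaving this point is still improving, by openness. The segment arriving at it is interior to $R_{s'}$, and is improving by strict concavity.

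We obtain a closed polygonal path in $K$ made of improving segments. It never reverses direction, because $C(\alpha)$ contains no opposite vectors. Cutting it at its first self-intersection gives a simple closed polygon of improving segments.

The tangent of a simple polygon has winding number $\pm1$. Here the tangent stays in $C(\alpha)$, including while it turns at a vertex, so it is homotopic to $\xi$ through non-zero vectors. But $\xi$ has winding number zero, because it does not vanish on the convex set $K$. This is a contradiction. ∎

One more pure mechanism makes the exponential bound necessary. Call a game *$\delta$-aligned* if, at every mechanism, any two best replies give the principal payoffs within $\delta$ of each other. Since $BR$ has a closed graph, $V$ then has jumps of at most $\delta$.

**Proposition 3.** *There is an absolute constant $c>0$ such that, for every integer $k\ge1/c$, every $\epsilon\in(0,c]$ and every $\delta>0$, some $\delta$-aligned $4\times k$ game with $v\in[0,1]$ satisfies*
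$$V^*-W(\epsilon)\ge c\min\{1,\delta\,\epsilon^{-ck}\}.$$

Thus no bound of the form $\delta^{a}\,\mathrm{poly}(k,1/\epsilon)$ with a fixed $a>0$ is possible.

Another way to read the result is through the smallest fine $\epsilon$ that guarantees $V^*-W(\epsilon)\le\epsilon$. By Proposition 1, a fine of $2\delta^{1/k}$ is always enough. By Proposition 3, a fine of $\delta^{1/(ck)}$ may not be, whenever it is below $c$ and $k\ge1/c$. In this range the worst-case fine is $\delta^{\Theta(1/k)}$. I have not optimised $c$, and the best constant in the exponent remains undetermined.

The following example proves Proposition 3.

**Example.** I first build the principal's payoffs on $\mathbb R^3$, and then find payoffs for the agent that generate them. Fix $0<\epsilon\le10^{-12}$ and an integer $J\ge1$, and set
$$\gamma=10^4\epsilon,\qquad\kappa=100\gamma\le\sqrt\epsilon\le10^{-6}.$$

A function is *piecewise affine* if it is affine on each open cell cut out by some finite set of planes. It may be discontinuous, and its values on the planes play no role.

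- A piece is *active* at $x$ if the closure of its cell contains $x$.
- The *jump* at $x$ is the largest difference between the values at $x$ of two active pieces.
- The function is *improvable* at $x$ if there is a direction $d$, with $\|d\|_\infty\le1$, along which every active piece has slope at least $\gamma$.

Active pieces will be the principal's payoffs from the agent's best replies. At an improvable point, he will have a deviation that is profitable however she mixes among them. Note that an active piece of a maximum or minimum of continuous functions is an active piece of one that attains it.

Write $x=(y,t)$ with $y=(y_1,y_2)$. Let $e_0,e_1,e_2,e_3$ be $(1,0),(0,1),(-1,0),(0,-1)$, with subscripts read modulo 4. Put
$$r_i=e_i\cdot y,\qquad r=\max_ir_i=\|y\|_\infty,\qquad B=[-40,40]^3,\qquad B'=[-39,39]^3.$$

*A ridge with a fall.* Let $\chi(t)=\min\{1,\max\{0,-t\}\}$ and
$$P(y,t)=\gamma t+\chi(t)-|y_1-3\chi(t)|-|y_2|.$$
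This ridge rises with slope $\gamma$, except that it falls by about one and shifts sideways while $-1\le t\le0$.

An active piece of $P$ has $y$-gradient $-q$, where $q\in\{\pm1\}^2$ and $q\cdot(y-3\chi e_0)=\|y-3\chi e_0\|_1\ge r-3$. Hence $q\cdot y\ge r-6$, and
$$\text{if }r\ge9,\text{ every active piece of }P\text{ has slope at least }1/3\text{ along }(-y/r,0).\tag{2}$$

*A crater.* Let $\omega(y)=\min\{\kappa,\max\{0,-4-y_2\}\}$. Define inner and outer walls by
$$\begin{aligned}
I_0&=r_0+\gamma r_1+4\omega,& O_0&=16-r_0+\gamma r_1-2\omega,\\
I_i&=r_i+\gamma r_{i+1},& O_i&=16-r_i+\gamma r_{i+1}+i\kappa/2\qquad(i=1,2,3).
\end{aligned}$$
With $I=\max_iI_i$ and $O=\min_iO_i$, set
$$H(y)=\min\{I,\ O,\ 36-3r\},\qquad Z(y,t)=H(y)-|t|.$$
The rim $I=O$ climbs all the way round, except for one fall of size about $\kappa$. All pieces of $P$ and $Z$ have partial derivatives of absolute value at most 4.

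Since $\omega$ vanishes for $r\le4$, we have $|I_i-r_i|\le r/1000$ everywhere. Also, $|O_i-(16-r_i)|\le r/1000$ for $r\ge1$, and $O\ge14$ for $r\le1$. These estimates give three facts.

(a) $H(0)=0$, $H=I$ for $r\le7$, and $H\ge3r/4$ for $r\le9$.

(b) For $y\neq0$, any index attaining $I$ has $r_i\ge0.998r$. The same holds for $O$ when $r\ge1$. Together, these are either one index $i$ or two consecutive indices $i,i+1$.

(c) If $H=I$, then $r\le8.01$ and $36-3r>H$. If also $H=O$, then $r\ge7.99$.

Finally, let $h=8-4\gamma$ and define the similarity of ratio $\kappa$
$$\Phi(y_1,y_2,t)=(8-\kappa y_1,\ \kappa t-4,\ \kappa y_2).$$

**Claim 1.** *$Z$ is improvable outside $\{0\}\cup\Phi(B')$. Where $r\ge9$, its active pieces have slope at least $0.99$ along $(-y/r,0)$. On $B$, we have $Z\circ\Phi=h+\kappa P$.*

*Proof.* If $t\ne0$, move $t$ towards zero. For $t=0$ we need a direction that improves $H$. Let $y\ne0$, and note that the active pieces of $\omega$ have non-negative slope along $y$.

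If only $I$ attains the minimum in $H$, use $y/r$. If $I$ does not attain it, use $-y/r$. In both cases (b) shows that all slopes are at least $0.99$. The second case includes $r\ge9$.

It remains to treat $H=I=O$. Suppose one index $i$ attains both $I$ and $O$, and no other does. Then the direction $e_{i+1}$ gives slope $\gamma$, unless $i=0$ and $-4-\kappa\le y_2\le-4$. In that exception, $I_0=O_0$ gives $y_1=8-3\omega$, so $(y,0)\in\Phi(B')$.

Suppose instead that the attaining indices are $i$ and $i+1$. Then $|y_2|>7$, so $\omega$ is locally constant. It equals $0$ for the pair $(0,1)$ and $\kappa$ for the pair $(3,0)$. For all four pairs,
$$(I_{i+1}+O_{i+1})-(I_i+O_i)=\kappa/2-2\gamma(r_i+r_{i+1})\ge50\gamma-33\gamma>0.$$
So $I_{i+1}>I_i$ or $O_{i+1}>O_i$.

- In the first case $I_i$ is inactive. Along $-e_i$, the slopes of $O_i,I_{i+1},O_{i+1}$ are $1,\gamma,\gamma$.
- In the second case $O_{i+1}$ is inactive. Along $e_{i+1}$, the slopes of $I_i,O_i,I_{i+1}$ are $\gamma,\gamma,1$.

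For the last assertion, observe that on $\Phi(B)$,
$$Z=\min\{I_0,O_0\}-|t|=8+\gamma y_2+\omega-|y_1-8+3\omega|-|t|.$$
Substituting $\Phi$ turns $\omega$ into $\kappa\chi(t)$ and gives $h+\kappa P$. ∎

The fall in the rim is therefore a copy of the fall in $P$, scaled by $\kappa$. The next claim buries the large fall under the crater. Let $Q=\max\{P,Z\}$.

**Claim 2.** *$Q=P$ outside $B'$ and $Q=Z$ on $\Phi(B)$. Moreover, $Q$ is improvable outside $\{0\}\cup\Phi(B')$.*

*Proof.* We have $P\ge-\gamma|t|-2r-2$ and $Z\le36-3r-|t|$, so $P>Z$ outside $B'$. On $\Phi(B)$ we have $P<2<Z$. By Claim 1, it remains to check improvability at non-zero points where $P\ge Z$.

If $t<-1$, all active pieces of $P$ and $Z$ have slope at least $\gamma$ in $t$.

If $t>0$ and $y=0$, then $P>Z$, and we again increase $t$.

If $t>0$ and $y\ne0$, choose $i$ with $r_i>0$ and use
$$d=(-e_i/8,\ -1).\tag{3}$$
The active pieces of $P$ have slope $1/8-\gamma$, and those of $Z$ have slope at least $1-4/8$.

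Finally, let $t=-a$ with $0\le a\le1$. For $r\le9$, fact (a) and the bound $P\le a-|r-3a|$ give
$$Z-P\ge\tfrac34r-2a+\tfrac7{10}(3a-r)=\frac r{20}+\frac a{10}.\tag{4}$$
So at a non-zero point, $P\ge Z$ forces $r>9$. Then $(-y/r,0)$ works, by (2) and Claim 1. ∎

The origin can be made improvable using arbitrarily small jumps. Let $\eta=\kappa^J$ and
$$N=\{(y,t):I(y)\le2\eta,\ |t|\le4\eta\}.$$
Define $\widehat Q=Q$ outside $N$. Inside $N$, let
$$\widehat Q(y,t)=\begin{cases}t&\text{where }I<\eta,\\ r_{i+1}+r_i/2-|t|&\text{where }I=I_i>\eta.\end{cases}$$
Call these the core piece and the ring pieces.

**Claim 3.** *$\widehat Q$ is improvable outside $\Phi(B')$, and its jumps are at most $25\eta$.*

*Proof.* Only points of $N$ need checking. All pieces active there vanish at the origin and have partial derivatives of absolute value at most one. Since $\|x\|_1\le9\eta$ on $N$, the bound on jumps follows.

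When $y\ne0$, choose $i$ so that the set of indices attaining $I$ is $\{i\}$ or $\{i,i+1\}$. Note that $P>Z$ when $t=4\eta$ and $I\le\eta$. Hence no piece of $Z$ is active when $t\ge0$ and $I\le\eta$. There are five cases.

- **$t<0$.** By (4), $P$ is inactive. All active pieces have slope one in $t$.
- **$t\ge0$ and $I<\eta$.** Only the core piece and, at $t=4\eta$, pieces of $P$ are active. Increase $t$.
- **$t\ge0$ and $I=\eta$.** Use $(-e_i+\frac34e_{i+1},\frac18)$. The core and ring pieces have slope at least $1/8$. Pieces of $P$ occur only at $t=4\eta$, and have slope at least $1/4$ because $r_i>0$.
- **$t=0$ and $I>\eta$.** By (4), $P$ is inactive. Along $(e_{i+1},0)$, the ring pieces have slope at least $1/2$, and the pieces of $Z$ have slope at least $\gamma$.
- **$t>0$ and $I>\eta$.** Use (3). The ring pieces have slope at least $7/8$, and the others were checked in Claim 2. ∎

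*Iteration.* At the smallest scale I remove the fall by allowing a discontinuity. Let $F_0(y,t)=t$ on the box $\{r\le9,\ -2\le t\le1\}$, and let $F_0=P$ elsewhere. Define
$$F_{j+1}=\begin{cases}h+\kappa F_j\circ\Phi^{-1}&\text{on }\Phi(B),\\ \widehat Q&\text{elsewhere,}\end{cases}
\qquad
G=\begin{cases}h+\kappa F_J\circ\Phi^{-1}&\text{on }\Phi(B),\\ Z&\text{elsewhere.}\end{cases}$$

**Claim 4.** *$G$ is improvable everywhere except at the origin, and its jumps are at most $\kappa^J$. Also, $|G|\le9$ on $\Phi(B)$.*

*Proof.* The jumps of $F_0$ are at most 25. It is improvable everywhere:

- On the side faces of the box, including their edges, use $(-y/r,1/24)$. By (2), the pieces of $P$ have slope at least $1/3-4/24$, and the piece $t$ has slope $1/24$.
- Where $r>9$, use (2).
- At all other points, increase $t$.

Suppose $F_j$ is improvable everywhere and equals $P$ outside $B'$. By Claims 1 and 2, the two formulas for $F_{j+1}$ agree on $\Phi(B\setminus B')$. So $F_{j+1}$ agrees with $\widehat Q$ near each point outside $\Phi(B')$, and with the copy of $F_j$ near each interior point of $\Phi(B)$.

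The linear part of $\Phi$ is $\kappa$ times a signed permutation. Copying therefore preserves improvability and multiplies jumps by $\kappa$. By Claim 3, $F_{j+1}$ is improvable everywhere, and it equals $P$ outside $B'$. Inductively, the jumps of $F_j$ are at most $25\max\{\eta,\kappa^j\}$.

The same gluing argument, with Claim 1, applies to $G$. Its jumps are at most $25\kappa^{J+1}\le\kappa^J$.

Finally, $|F_0|$ and $|\widehat Q|$ are at most 100 on $B$. By induction so is every $|F_j|$, and hence $|G|\le8+100\kappa\le9$ on $\Phi(B)$. ∎

It remains to make the pieces of $G$ the outcome of best replies by an agent with affine payoffs and only $O(J)$ strategies.

**Claim 5.** *There is an absolute constant $M$ with the following property. For every compact $A\subset\mathbb R^3$, there are at most $MJ$ pairs $(u_s,f_s)$ of affine functions such that, whenever $x\in A$ and $s$ maximises $u_s(x)$, the function $f_s$ is an active piece of $G$ at $x$.*

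*Proof.* Let $o\in\Phi(B)$ be the fixed point of $\Phi$, and write $\tau(x)=\|x-o\|_\infty$. Since $\|o\|_\infty\le9$,
$$\{\tau\le31\kappa^j\}\subseteq\Phi^j(B)\subseteq\{\tau\le49\kappa^j\}.$$
The nested cubes $\Phi(B),\dots,\Phi^{J+1}(B)$ divide space into layers. On each layer, $G$ is $Z$ or a rescaled copy of $\widehat Q$ or $F_0$. Each of these three functions is given by a formula of fixed length, so it is piecewise affine with respect to a bounded number of planes.

For $0\le j\le J$, define the open set
$$U_j=\{\kappa^{j+1}/2<\tau<2\kappa^j\},$$
omitting the upper bound if $j=0$ and the lower bound if $j=J$. Each $U_j$ meets at most two layers. So on $U_j$, the function $G$ agrees with a piecewise affine function $G_j$ defined by at most $L$ planes, where $L$ is an absolute constant. Write these planes as $\{\ell=0\}$ for affine functions $\ell\in\mathcal L_j$.

Take a strictly increasing, convex, piecewise affine function on $\mathbb R$ with kinks exactly at $\kappa^J,\dots,\kappa$. Let $\lambda_0,\dots,\lambda_J$ be its affine pieces, from right to left. Outside $U_j$ we have $\lambda_j(\tau)<\max_l\lambda_l(\tau)$.

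A strategy is a triple $s=(j,b,X)$, where $b$ is one of the six signed coordinate vectors and $X$ is an open cell of $\mathcal L_j$. Let $f_s$ be the piece of $G_j$ on $X$, and let
$$u_s(x)=\lambda_j\big(b\cdot(x-o)\big)+\zeta\sum_{\ell\in\mathcal L_j}\operatorname{sign}(\ell|_X)\,\ell(x),$$
where $\zeta>0$. There are at most $6\cdot2^L(J+1)\le MJ$ strategies, with $M=12\cdot2^L$.

For fixed $j$, the maximum of $u_s(x)$ is $\lambda_j(\tau(x))+\zeta\sum_{\ell\in\mathcal L_j}|\ell(x)|$. It is attained only if $x$ lies in the closure of $X$. Since $A\setminus U_j$ is compact, for small enough $\zeta$ the index $j$ can be optimal at $x\in A$ only if $x\in U_j$. There $G$ and $G_j$ have the same active pieces. ∎

*Proof of Proposition 3.* Let $k\ge M$ and set
$$J=\lfloor k/M\rfloor\ge\frac{k}{2M},\qquad\theta=\min\{1,\delta\kappa^{-J}\}.$$
The four pure mechanisms are the points
$$\frac{126}{\theta}(1,1,1),\quad\frac{126}{\theta}(1,-1,-1),\quad\frac{126}{\theta}(-1,1,-1),\quad\frac{126}{\theta}(-1,-1,1).$$
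Identify a lottery with its mean. Then $A$ is a tetrahedron containing $[-42/\theta,42/\theta]^3$.

Give the agent the strategies and payoffs $u_s$ of Claim 5, and delete those that are never best replies. Duplicate one if necessary to have exactly $k$. The principal's payoff is
$$v_s(x)=\frac12+\frac{\theta}{10^4}f_s(x).$$

Each $f_s$ is active at some $x_0\in A$, and its partial derivatives are at most 4 in absolute value. Claim 4 and $Z(0)=0$ give $|f_s(x_0)|\le12\cdot126/\theta$. Hence $|f_s|\le36\cdot126/\theta<5000/\theta$ on $A$, and so $v\in[0,1]$. The game is $\delta$-aligned because the jumps of $G$ are at most $\kappa^J$ and $\theta\kappa^J\le\delta$.

Suppose $x\in B\setminus\{0\}$, and let $d$ be an improving direction from Claim 4. The mechanism $x+2d/\theta$ lies in $A$. Against every best reply to $x$, it raises the principal's payoff by at least $2\gamma/10^4=2\epsilon$.

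So every $\epsilon$-equilibrium has $x=0$ or $x\notin B$. Near such a point $G$ equals the continuous function $Z$, and $Z(x)\le0$. Therefore $W(\epsilon)\le1/2$.

On the other hand, $G=Z$ near $(0,8,0)$, and $Z(0,8,0)\ge6$ by (a). Committing to this mechanism yields at least $1/2+6\theta/10^4$. Since $\kappa\le\sqrt\epsilon$,
$$V^*-W(\epsilon)\ge\frac{6}{10^4}\min\{1,\delta\,\epsilon^{-k/(4M)}\}.$$
The proposition follows with $c=\min\{10^{-12},1/(4M)\}$. ∎
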